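# WHITENING A SINGLE DATA MATRIX IN ALGEBRAIC COVARIANCE MODELS WITH ARBITRARY CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We observe one $N\times T$ matrix $X=C_N^{1/2}ZR_T^{1/2}$, where the rows of $Z$ are independent, nonzero and spherically symmetric in $\mathbb C^T$, and $C_N$ is an arbitrary unknown positive definite matrix. The positive definite matrix $R_T$ is a known polynomial function, of degree $\Delta$, of $d$ unknown real parameters. We prove that there exists a whitening matrix $\hat P=\hat P(X)$ such that, after multiplication by a scalar, the eigenvalues $\lambda_i$ of $\hat PR_T$ satisfy
$$\mathbb E\sum_{i=1}^T(\sqrt{\lambda_i}-1)^2\lesssim \frac{d\log (T\Delta)}{N}+\sqrt{d\log(T\Delta)}.$$
The constant is absolute. No bound is imposed on the parameters or on the condition numbers of $C_N$ and $R_T$, and $N=1$ is allowed. For i.i.d. Gaussian rows the bound becomes $d\log(NT\Delta)/N$, which is optimal up to the logarithm for the worst model when $d$ is large and at most $T\min(N,T)$. In particular, every positive definite Toeplitz covariance can be whitened with error $o(T)$ once $N\gg\log T$, whatever $C_N$ is. The error is a sum over eigenvalues, and we show that no analogous bound holds in spectral norm at this generality. The proof uses Yau's theorem on a Grassmannian and does not provide an efficient algorithm.

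## 1. INTRODUCTION

Spectral methods for large data matrices are calibrated for white noise. Measured series are seldom white. They may have long memory, narrow spectral lines or almost empty frequency bands, and their covariance matrices are then very badly conditioned. This dependence has to be removed first, often with no data other than the matrix itself.

A standard description of $N$ sensors recorded at $T$ times is the separable model
$$X=C_N^{1/2}ZR_T^{1/2}.\tag{1}$$
The signals are carried by $C_N$, and the time covariance $R_T$ is a nuisance. If $R_T$ were known, one would work with $S^w=T^{-1}XR_T^{-1}X^*$. A whitening procedure replaces it by $\hat S=T^{-1}X\hat PX^*$, where $\hat P$ is computed from $X$.

For Toeplitz $R_T$ with summable coefficients, Vinogradova, Couillet and Hachem [19] justified the choice $\hat P=\hat R_T^{-1}$, where $\hat R_T$ is obtained by averaging the diagonals of $N^{-1}X^*X$. See [17] for recent developments with elliptical noise. Tian and Yao [18] treated long range dependence. They observed that whitening requires control of the ratio $R_T^{-1/2}\hat R_TR_T^{-1/2}$, and proved that this ratio approaches a scalar matrix in spectral norm when $N\gg\log^3T$. Their spectral density is bounded below and has one regularly varying pole, and their $C_N$ satisfies norm bounds.

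Other Toeplitz results assume a bounded spectral density [5, 12], or measure the error relative to $\|R_T\|$ [8], which says nothing about the small eigenvalues. Bounds free of the condition number are known for unrestricted Gaussian models with more observations than dimensions, see for example [2], and for Kronecker product models [9]. In both cases a group acts transitively on the model.

In this paper we ask which prior knowledge of $R_T$ makes whitening possible. We measure the quality of a matrix $P\succeq0$ by
$$\mathcal L(P,R):=\min_{c\ge0}\ \operatorname{tr}\phi\big(cR^{1/2}PR^{1/2}\big),\qquad \phi(\lambda):=(\sqrt\lambda-1)^2.\tag{2}$$
This is the squared Wasserstein distance between white noise and a whitened, optimally rescaled Gaussian row. The scalar $c$ is needed because the scale of $R_T$ is not identifiable in (1). We have $0\le\mathcal L\le T$, and whitening succeeds when $\mathcal L=o(T)$.

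Our answer is that it suffices to count parameters. If $R_T$ depends polynomially, with degree $\Delta$, on $d$ real parameters, then complex spherically symmetric data can be whitened as soon as
$$d\log(T\Delta)=o\big(T\min(N,T)\big).\tag{3}$$
For $N\le T$ the right-hand side is the number of entries of $X$. In that range, (3) cannot be improved in general, apart from the logarithm.

The difficulty comes from the asymmetry of $\phi$. Discarding a direction costs only $1$. A single direction in which $R_T$ is badly underestimated can carry almost all the energy of the whitened data. With few rows, an estimator inside the model may be unable to avoid such directions (Proposition 2.4), so they must be located and removed using the same observation.

**Main contributions.** First, we obtain a whitening bound for all polynomially parametrized models, linear or not, with no condition number in it. It holds for a single row and for rows with arbitrary unknown correlation, and it adapts to a countable list of models. The loss (2) is weaker than the spectral norm used in [18], and Proposition 2.4 shows that some weakening is necessary.

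Second, we prove a lower bound for a truncated determinant (Proposition 4.1), which leaves out only $2d$ directions. Its proof integrates over all complex parameter values that could explain the observation. Intersection theory bounds this integral from above, and Lelong's volume inequality bounds it from below. Neither bound involves the coefficients of the model.

Estimation from the row space of $X$ is classical [3, 6]. The use of Yau's theorem [20] to derive inequalities from intersection numbers follows Demailly [7]; see also [15]. The underlying geometric problem is to enclose most of the ellipsoids through a point in one small ellipsoid. It is analogous to Guth's box estimate for tubes [11].

**Notations.** Eigenvalues $\lambda_i$ and singular values $s_i$ are in decreasing order. We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean or Frobenius norm. For Hermitian forms $\chi\ge0$ and $\Omega>0$, $\chi/\Omega$ is the matrix of $\chi$ in an $\Omega$-orthonormal basis, and $e_q(\chi/\Omega)$ is the $q$th elementary symmetric function of its eigenvalues. The symbol $\lesssim$ hides an absolute constant. ESD stands for empirical spectral distribution.

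**Organization.** Section 2 contains the assumptions and results. Section 3 gives applications and open questions. The proofs of the main results are in Section 4.

## 2. THE MODEL AND MAIN RESULTS

**The model and assumptions.** Let $T\ge2$ and $d,\Delta\ge1$ be integers. A nonempty set $\mathcal R$ of positive definite $T\times T$ matrices is a *$(d,\Delta)$-algebraic model* if there is a Hermitian matrix $F(t)$, whose entries are polynomials of degree at most $\Delta$ in $t\in\mathbb R^d$, such that every $R\in\mathcal R$ is a positive multiple of some $F(t)$. The coefficients of $F$ are arbitrary, and $F$ need not be injective. Rational parametrizations are included by clearing denominators.

We consider (1) under the following assumptions.

**A1** The rows of $Z$ are independent and almost surely nonzero, and the law of each is invariant under the unitary group of $\mathbb C^T$.

**A2** The matrix $C_N$ is positive definite.

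**A3** We are given a finite or countable list of $(d_k,\Delta_k)$-algebraic models $\mathcal R_k$, with weights $p_k>0$ such that $\sum_kp_k\le1$.

No moment of $Z$ is required. Put
$$\Gamma_k:=45\,d_k\log(T^2\Delta_k)+\log(1/p_k).$$
For a single model we take $p_1=1$ and write $\Gamma$.

**Main results.**

**Theorem 2.1.** *Assume A3 and let $1\le m\le\min(N,T-1)$. There is a measurable function $\hat P\succeq0$ of the first $m$ rows of $X$, depending only on $m$ and on the weighted list of models, such that*
$$\mathbb E\,\mathcal L(\hat P,R_T)\le m+\frac{\Gamma_k}{m}\tag{4}$$
*for every $k$, every $R_T\in\mathcal R_k$, and all $Z$ and $C_N$ satisfying A1 and A2.*

For a single model, take $m=\min(N,T-1,\lceil\sqrt\Gamma\rceil)$. Together with $\mathcal L\le T$, this gives
$$\mathbb E\,\mathcal L(\hat P,R_T)\le\frac\Gamma N+2\sqrt\Gamma+1,\tag{5}$$
which is $o(T)$ under (3). For i.i.d. Gaussian rows, the square root term can be removed.

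**Corollary 2.2.** *Assume A3, and let the rows of $X$ be i.i.d. centered circular complex Gaussian vectors with covariance $R_T$. There is an estimator such that, for all $k$ and $R_T\in\mathcal R_k$,*
$$\mathbb E\,\mathcal L(\hat P,R_T)\le\frac{46\,d_k\log(N^2T^2\Delta_k)+\log(1/p_k)}{N}.$$
*For $N\ge2$ i.i.d. centered real Gaussian rows, the same holds with $N$ replaced by $\lfloor N/2\rfloor$.*

The order of this bound cannot be improved in general, apart from the logarithm. A logarithmic dependence on the degree is also necessary.

**Proposition 2.3.** *There are absolute constants $c_0,d_0>0$ such that the following holds for i.i.d. complex Gaussian rows.*

*(a) If $d_0\le d\le T^2$, there is a $(d,1)$-algebraic model on which every estimator has maximal risk at least $c_0\min(T,d/N)$.*

*(b) If $h$ is a positive integer with $16\le h^d\le e^{c_0T^2}$, there is a $(d,dh)$-algebraic model on which every estimator has maximal risk at least $c_0\min(T,d\log h/N)$.*

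The last result explains why we use the loss (2), and why $\hat P$ is not obtained by inverting a fitted member of the model.

**Proposition 2.4.** *Fix $N\ge1$ and $T\ge N+2$, and let the rows be i.i.d. complex Gaussian. For $0<\varepsilon<1$ let*
$$\mathcal R_\varepsilon=\{I-(1-\varepsilon)vv^*:\ v\in\mathbb C^{N+2}\times\{0\},\ |v|=1\}.$$
*For every $\varepsilon$, some estimator has risk $\lesssim\log T$ on $\mathcal R_\varepsilon$. However:*

*(a) For any estimators $\hat R_\varepsilon$ with values in $\mathcal R_\varepsilon$,*
$$\liminf_{\varepsilon\to0}\sup_{R\in\mathcal R_\varepsilon}\mathbb E\,\mathcal L(\hat R_\varepsilon^{-1},R)\ge T-1.$$

*(b) For any estimators $\hat P_\varepsilon\succeq0$ and any $M<\infty$,*
$$\liminf_{\varepsilon\to0}\sup_{R\in\mathcal R_\varepsilon}\mathbb P\big(\operatorname{cond}(R^{1/2}\hat P_\varepsilon R^{1/2})>M\big)\ge\tfrac12,$$
*where a singular matrix has infinite condition number.*

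## 3. APPLICATIONS

**Arbitrary stationary processes.** All positive definite Toeplitz matrices form a $(2T-1,1)$-algebraic model. Under A1 and A2, (5) gives
$$\frac1T\,\mathbb E\,\mathcal L(\hat P,R_T)\lesssim\frac{\log T}{N}+\sqrt{\frac{\log T}{T}}.$$
The spectral measure may depend on $T$, and may have poles, gaps, atoms or a singular part.

**Long memory from one trajectory.** Consider a sum of $p$ independent modulated fractionally integrated noises, with autocovariances
$$r_l=\sum_{j=1}^pa_ju_j^{\,l}\prod_{i=1}^l\frac{i-1+\delta_j}{i-\delta_j}\quad(l\ge0),\qquad a_j>0,\quad |u_j|=1,\quad|\delta_j|<\tfrac12 .$$
Clearing denominators gives a $(4p,(p+1)T)$-algebraic model. Assign it the weight $2^{-p}$. Theorem 2.1 with $N=m=1$ whitens one complex Gaussian trajectory with risk $\lesssim p\log(pT)$. The order $p$ need not be known. The frequencies may coalesce, the amplitudes may have any ratios, and the exponents may approach $1/2$.

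**Graphical models.** Suppose that $R_T^{-1}$ has $s$ nonzero entries above the diagonal, at unknown positions. For each pattern, the adjugate of $R_T^{-1}$ defines a $(T+2s,T)$-algebraic model. Assign it the weight $2^{-s-1}T^{-2s}$. For i.i.d. complex Gaussian rows, Corollary 2.2 gives risk $\lesssim(T+s)\log(NT)/N$, with no restriction on eigenvalues or vertex degrees.

**The whitened sample covariance matrix.** Let $\hat P$ be the estimator in (5), and let $\hat c$ attain the minimum in $\mathcal L(\hat P,R_T)$. The scalar $\hat c$ is not observed. It only fixes the unit in which the eigenvalues of $\hat S$ are measured.

**Corollary 3.1.** *Under A1 and A2,*
$$\sum_{i=1}^N\Big(\sqrt{\lambda_i(\hat c\hat S)}-\sqrt{\lambda_i(S^w)}\Big)^2\le\|S^w\|\,\mathcal L(\hat P,R_T).$$
*Suppose moreover that $N,T\to\infty$ with $N/T\to y\in(0,\infty)$, and that $R_T$ lies in a known $(d_T,\Delta_T)$-algebraic model with $d_T\log(T\Delta_T)=o(T^2)$. If the ESD of $S^w$ converges weakly in probability to a probability measure, then the ESD of $\hat c\hat S$ has the same limit.*

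*Proof.* Put $Y=T^{-1/2}C_N^{1/2}Z$ and $\Sigma=\hat cR_T^{1/2}\hat PR_T^{1/2}$, so that $S^w=YY^*$ and $\hat c\hat S=Y\Sigma Y^*$. The first claim is the Hoffman–Wielandt inequality for the singular values of $Y\Sigma^{1/2}$ and $Y$.

For the second, fix $\varepsilon\in(0,1)$. At most $\mathcal L/\varepsilon^2$ eigenvalues of $\Sigma$ satisfy $|\sqrt\lambda-1|>\varepsilon$, and this number is $o_{\mathbb P}(N)$ by (5). Replace these eigenvalues by $1$. This changes $\hat c\hat S$ by a matrix of rank $o_{\mathbb P}(N)$, and the result lies between $(1-\varepsilon)^2S^w$ and $(1+\varepsilon)^2S^w$. Apply eigenvalue interlacing and let $\varepsilon\to0$. ∎

**Open questions.** The estimator is obtained from an existence theorem, and we do not know for which models it has an efficient substitute. We also do not know whether the term $\sqrt\Gamma$ in (5) is necessary, or whether Theorem 2.1 holds for real data with a single row or with arbitrary $C_N$. Finally, Corollary 3.1 concerns the spectrum as a whole. It does not by itself give the limits of individual spikes for all Toeplitz $R_T$.

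## 4. PROOF OF MAIN RESULTS

### 4.1. Proof of Theorem 2.1

#### 4.1.1. Preliminaries

The function $\phi$ is convex and satisfies
$$\phi(\lambda)\le\lambda+1,\qquad\phi(\lambda)\le\lambda-1-\log\lambda.\tag{6}$$
Convexity implies that $Q\mapsto\operatorname{tr}\phi(Q)$ is convex on nonnegative matrices. It also gives Peierls' inequality for the diagonal blocks of $Q$ in any orthogonal decomposition:
$$\sum_i\operatorname{tr}\phi(Q_{ii})\le\operatorname{tr}\phi(Q).\tag{7}$$

Write $dd^c=\frac{i}{2\pi}\partial\bar\partial$, and identify the $(1,1)$-form $\frac i{2\pi}\sum h_{ab}\,dz_a\wedge d\bar z_b$ with the Hermitian form $(h_{ab})$. We abbreviate plurisubharmonic to psh.

Let $\mathbb G$ be the Grassmannian of $m$-dimensional subspaces of $\mathbb C^T$. Its dimension is $n=m(T-m)$. We use the chart $\mathbb C^n=\mathbb C^{(T-m)\times m}$, in which $x$ represents the column span of $\underline x=\binom{I}{x}$. The complement of this chart is a null set. For $R\succ0$, the formula
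$$\omega_R=dd^c\psi_R,\qquad\psi_R(x)=\log\det(\underline x^*R^{-1}\underline x),$$
defines a Kähler form on $\mathbb G$. On the tangent space $\operatorname{Hom}(\mathcal V,\mathbb C^T/\mathcal V)$, it is the squared Hilbert–Schmidt norm induced by the inner product $v^*R^{-1}v$. For $R=I$, its expression in the chart is
$$|v|_x^2=\operatorname{tr}\big[(I+x^*x)^{-1}v^*(I+xx^*)^{-1}v\big].$$
Consequently
$$\frac{|v|}{1+\|x\|^2}\le|v|_x\le|v|,\qquad |v|_{x'}\ge\frac{|v|_x}{(1+\|x-x'\|)^{2}}.\tag{8}$$

All the forms $\omega_R$ lie in one cohomology class. Let $\mathcal K$ be the convex set of Kähler forms in this class. For $\Omega\in\mathcal K$, define the probability measure $\mu_\Omega=\Omega^n/V$, where $V=\int_{\mathbb G}\omega_I^n$. We write $\mu_R$ for $\mu_{\omega_R}$. It is the law of $R^{1/2}\mathcal Z$ when $\mathcal Z$ is a uniformly distributed subspace. Since $\Omega$ and $\omega_R$ are cohomologous,
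$$\int\operatorname{tr}(\Omega/\omega_R)\,d\mu_R=\frac nV\int\Omega\wedge\omega_R^{n-1}=n\qquad(\Omega\in\mathcal K,\ R\succ0).\tag{9}$$

We use four classical results.

* **Yau [20].** Every smooth positive volume form of mass one on $\mathbb G$ equals $\mu_\Omega$ for some $\Omega\in\mathcal K$.
* **Lelong [14].** If $Y\subset\mathbb C^n$ is a closed analytic set of pure dimension $r$ and $z\in Y$, then $\int_{Y\cap\{|y-z|<\delta\}}(dd^c|y|^2)^r\ge\delta^{2r}$.
* **Bedford–Taylor [4, 10].** Let $\alpha$ be a Kähler form on a compact manifold of dimension $l$, and let $\Omega\ge0$ be a smooth closed $(1,1)$-form. If $v$ is a bounded $\alpha$-psh function, then $(\alpha+dd^cv)^j\wedge\Omega^{l-j}$ is a positive measure of mass $\int\alpha^j\wedge\Omega^{l-j}$. It is the ordinary wedge product on any open set where $v$ is smooth.
* **Komlós [13].** A sequence bounded in $L^1$ has a subsequence all of whose further subsequences converge almost everywhere, in the Cesàro sense, to the same integrable function.

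The main estimate is the following. Its proof is postponed to Section 4.1.5.

**Proposition 4.1.** *Let $\mathcal R$ be a $(d,\Delta)$-algebraic model with $2d<n$, and put $H=T^2\Delta$. For every $\Omega\in\mathcal K$ there is a measurable function $\Lambda\ge0$ on $\mathbb G$, with $\int\Lambda\,d\mu_\Omega\le1$, such that for every $R\in\mathcal R$,*
$$\mu_R\Big(\Lambda\prod_{i=1}^{n-2d}\lambda_i(\Omega/\omega_R)\ge H^{-39d}\Big)\ge1-\frac1n .$$

The function $\Lambda$ does not depend on $R$.

#### 4.1.2. Risk bound for an individual prior

For a measurable field $g$ of nonnegative Hermitian forms on $\mathbb G$, let
$$\rho(g,R)=\int\operatorname{tr}\phi(g/\omega_R)\,d\mu_R .$$
This is convex in $g$. By (6) and (9), $\rho(\Omega,R)\le2n$ for all $\Omega\in\mathcal K$.

Take finitely many pairs $(k_j,R_j)$ with $R_j\in\mathcal R_{k_j}$, and a probability vector $(\pi_j)$. By Yau's theorem, choose $\Omega\in\mathcal K$ with
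$$\mu_\Omega=\sum_j\pi_j\mu_{R_j}.\tag{10}$$
We claim that
$$\sum_j\pi_j\,\rho(\Omega,R_j)<\sum_j\pi_j\Gamma_{k_j}.\tag{11}$$

For each $k$ with $2d_k<n$, let $\Lambda_k$ be given by Proposition 4.1. Put $\Lambda_*=\sum_kp_k\Lambda_k$, where the sum runs over these $k$. Then $\int\Lambda_*\,d\mu_\Omega\le1$. Write $H_k=T^2\Delta_k$.

Fix such a $k$ and $R\in\mathcal R_k$, and let $\mathcal E$ be the event in Proposition 4.1. On $\mathcal E$, apply the second inequality of (6) to the $n-2d_k$ largest eigenvalues and the first inequality to the others. Off $\mathcal E$, apply the first inequality to all eigenvalues. In both cases,
$$\operatorname{tr}\phi(\Omega/\omega_R)\le\operatorname{tr}(\Omega/\omega_R)-n+4d_k+39d_k\log H_k+\log\frac{1+\Lambda_*}{p_k}+2n\mathbf 1_{\mathcal E^c}.$$
Integrating and using (9), we get
$$\rho(\Omega,R)\le4d_k+2+39d_k\log H_k+\log\frac1{p_k}+\int\log(1+\Lambda_*)\,d\mu_R .$$
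This also holds when $2d_k\ge n$, because then $\rho\le2n\le4d_k$.

Average over $(\pi_j)$. By (10) and Jensen's inequality, the last term contributes at most $\log2$. Since $H_k\ge4$, we have $4d_k+2+\log2<6d_k\log H_k$, and (11) follows.

#### 4.1.3. Risk bound for all covariance matrices

For any finite collection of pairs $(k_j,R_j)$, some $\Omega\in\mathcal K$ satisfies $\rho(\Omega,R_j)<\Gamma_{k_j}$ for all $j$. Otherwise the convex set
$$\{y:\ \text{for some }\Omega\in\mathcal K,\ y_j\ge\rho(\Omega,R_j)-\Gamma_{k_j}\text{ for all }j\}$$
would miss the open negative orthant. A separating hyperplane would then give a probability vector contradicting (11).

Now choose a sequence of pairs $(k_j,R_j)$ that runs through a dense subset of each $\mathcal R_k$. Let $\Omega_l\in\mathcal K$ satisfy the bounds for the first $l$ pairs. By (9) with $R=I$, the entries of $\Omega_l/\omega_I$ in a fixed measurable orthonormal frame are bounded in $L^1(\mu_I)$. By Komlós' theorem, the Cesàro means of a subsequence converge almost everywhere to a field $g\ge0$.

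For fixed $j$, all but finitely many terms satisfy $\rho(\Omega_l,R_j)\le\Gamma_{k_j}$, and the others are at most $2n$. Convexity and Fatou's lemma give $\rho(g,R_j)\le\Gamma_{k_j}$. Both $\omega_R$ and the density of $\mu_R$ are continuous in $R$, so another application of Fatou's lemma gives
$$\rho(g,R)\le\Gamma_k\qquad\text{for all }k\text{ and all }R\in\mathcal R_k.\tag{12}$$

#### 4.1.4. Construction of the whitening matrix

Write $R=R_T$. Let $y_1,\dots,y_m$ be the first $m$ columns of $X^*$. They are almost surely linearly independent. To see this, select $m$ independent columns in the top $m$ rows of $C_N^{1/2}$, and condition on the rows of $Z$ with the other indices. Up to invertible factors, the top $m$ rows of $X$ are then translates of $m$ independent rows of $Z$. By A1, each of these avoids any given proper affine subspace almost surely.

Let $\mathcal V=\operatorname{span}(y_1,\dots,y_m)$. Let $\ell$ be the linear functional on $\mathcal V$ with $\ell(y_m)=1$ and $\ell(y_i)=0$ for $i<m$. For $v\in\mathbb C^T$ with class $[v]\in\mathbb C^T/\mathcal V$, the map $\ell\otimes[v]$ is a tangent vector to $\mathbb G$ at $\mathcal V$. Define $\hat P$ by
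$$v^*\hat Pv:=g_{\mathcal V}(\ell\otimes[v]).$$

The law of $C_N^{1/2}Z$ is invariant under right multiplication by unitary matrices. Hence the flag $\ker\ell\subset\mathcal V$ is uniformly distributed for the inner product $v^*R^{-1}v$, whatever $C_N$ is. In particular, $\mathcal V$ has law $\mu_R$, and conditionally on $\mathcal V$ the line spanned by $\ell$ is uniform in the dual space $\mathcal V^*$.

Let $Q=g_{\mathcal V}/\omega_R$, acting on $\mathcal V^*\otimes(\mathbb C^T/\mathcal V)$. Let $Q_\ell$ be its compression to $\ell\otimes(\mathbb C^T/\mathcal V)$, and let $|\ell|_R$ be the dual norm of $\ell$. The eigenvalues of $|\ell|_R^{-2}R^{1/2}\hat PR^{1/2}$ are those of $Q_\ell$, together with $m$ zeros. Therefore
$$\mathcal L(\hat P,R)\le m+\operatorname{tr}\phi(Q_\ell).$$
Apply (7) to a uniformly random orthonormal basis of $\mathcal V^*$. This gives
$$\mathbb E[\operatorname{tr}\phi(Q_\ell)\mid\mathcal V]\le m^{-1}\operatorname{tr}\phi(Q).$$
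Together with (12), this proves (4). It remains to prove Proposition 4.1.

#### 4.1.5. Estimation of the truncated determinant

We begin with an integral bound of Bézout type. Let $\theta\ge0$ be a $(1,1)$-form on an open set $O\subset\mathbb C^r\times\mathbb C^n$, with variables $(t,x)$. Denote by $\theta_x$ its restriction to the slice $O_x=\{t:(t,x)\in O\}$. Where $\theta_x$ is positive definite, define the Schur complement
$$\chi_\theta(v)=\min_{a\in\mathbb C^r}\theta(a,v),\qquad v\in\mathbb C^n.$$
Here $\theta(a,v)$ is the value of the quadratic form on the tangent vector $(a,v)$. The remaining points are null for the measure $\theta_x^r$ and will be ignored. If $r=0$, integration over a slice means evaluation.

**Lemma 4.2.** *Let $u$ be psh on $\mathbb C^r\times\mathbb C^n$ and smooth on $O$. Suppose that, for some $\kappa,b>0$,*
$$u(t,x)\le\kappa\log(1+|t|^2)+b\,\psi_I(x)+\mathrm{const}.$$
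*If $\theta$ is continuous and $0\le\theta\le dd^cu$ on $O$, then for every $\Omega\in\mathcal K$ and $0\le q\le n$,*
$$\int\Big(\int_{O_x}e_q(\chi_\theta/\Omega)\,\theta_x^r\Big)d\mu_\Omega(x)\le\binom nq b^q\kappa^r.$$

*Proof.* Put $u_0=\kappa\log(1+|t|^2)+b\psi_I(x)$. The form $dd^cu_0$ extends to a Kähler form $\alpha$ on $\mathbb P^r\times\mathbb G$. For $\tau>0$, the function $v_\tau=\max(u-u_0,-\tau)$ is bounded and $\alpha$-psh on the chart. It extends across the complementary analytic set with the same properties. By the Bedford–Taylor theorem, $(\alpha+dd^cv_\tau)^{r+q}\wedge\Omega^{n-q}$ is a positive measure of mass
$$\int\alpha^{r+q}\wedge\Omega^{n-q}=\binom{r+q}r\kappa^rb^qV.$$
On $O\cap\{u-u_0>-\tau\}$ this measure equals $(dd^cu)^{r+q}\wedge\Omega^{n-q}$. Let $\tau\to\infty$. Since wedge products of nonnegative $(1,1)$-forms are monotone,
$$\int_O\theta^{r+q}\wedge\Omega^{n-q}\le\binom{r+q}r\kappa^rb^qV.$$
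Where $\theta_x>0$, completing the square in the $t$-variables gives
$$\theta^{r+q}\wedge\Omega^{n-q}=\binom{r+q}r\theta_x^r\wedge\chi_\theta^q\wedge\Omega^{n-q}=\binom{r+q}r\binom nq^{-1}e_q(\chi_\theta/\Omega)\,\theta_x^r\wedge\Omega^n.$$
The lemma follows from Fubini's theorem. ∎

The additive constant in the hypothesis does not appear in the conclusion. This is why the coefficients of the model play no role.

*Proof of Proposition 4.1.* We use throughout that $H\ge4$, $n\le H/4$ and $3m\le H$.

**Step 1. Complex whitening maps.** Let $F$ parametrize $\mathcal R$, and extend it to $t\in\mathbb C^d$. Let $f_a(t)$ be its leading principal minor of order $a$, with $f_0=1$. Let $L(t)$ be the lower triangular matrix whose $a$th row is the last row of the adjugate of the leading $a\times a$ block of $F(t)$, completed by zeros. For real $t$,
$$LFL^*=\operatorname{diag}(f_af_{a-1}).$$
Put $D_a=\prod_{b\ne a}f_bf_{b-1}$. The entries of $L$ and the $D_a$ are polynomials of degree at most $H$. If $t$ is real and $F(t)\succ0$, then all $D_a(t)$ are positive, and $L^*\operatorname{diag}(D_a)L$ is a positive multiple of $F(t)^{-1}$.

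Define
$$\Xi=\{t\in\mathbb C^d:f_1(t)\cdots f_T(t)\ne0\},\qquad\tilde\Xi=\{(t,\sigma)\in\Xi\times\mathbb C^T:\sigma_a^2=D_a(t)\text{ for all }a\}.$$
Thus $\tilde\Xi$ is a finite unramified cover of the connected variety $\Xi$. The invertible lower triangular matrix $A=\operatorname{diag}(\sigma)L(t)$ acts on $\mathbb G$. In the chart, it sends $x$ to
$$\zeta(t,x)=(A_{21}+A_{22}x)A_{11}^{-1}.$$
We regard $\zeta$ as a multivalued holomorphic function of $(t,x)$. Its branches differ only by the signs of their entries.

Let $r\le d$ be the largest rank of $\partial_t\zeta$ on $\Xi\times\mathbb C^n$. Choose a point $(t_1,x_1)$ where it is attained. Choose an $r$-dimensional complex affine subspace $\mathcal S\ni t_1$ on whose direction $\partial_t\zeta(t_1,x_1)$ is injective. Since $\partial_t\zeta(t_1,x)$ is affine in $x$, it remains injective on that direction for almost every $x$. We identify $\mathcal S$ with $\mathbb C^r$.

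**Step 2. Definition of $\Lambda$.** On $\mathcal S\times\mathbb C^n$ put
$$u_1(t,x)=\log\det\big(\underline x^*L(t)^*\operatorname{diag}(|D_a(t)|)L(t)\underline x\big).$$
By the Cauchy–Binet formula, $e^{u_1}$ is a sum of functions with psh logarithms. Hence $u_1$ is psh. Moreover,
$$u_1\le\psi_I(x)+m\log\big(\|L(t)\|^2\max_a|D_a(t)|\big),$$
so $u_1$ satisfies the growth condition of Lemma 4.2 with $\kappa=H^2$ and $b=1$.

On $(\mathcal S\cap\Xi)\times\mathbb C^n$, the function $u_1$ is smooth and differs from $\psi_I(\zeta)$ by the pluriharmonic function $\log|\det A_{11}|^2$. Therefore $\theta:=dd^cu_1=\zeta^*\omega_I$ for every branch. Set
$$\Lambda(x)=H^{-4d}\int_{\mathcal S\cap\Xi}e_{n-2d}(\chi_\theta/\Omega)\,\theta_x^r.\tag{13}$$
Lemma 4.2 gives $\int\Lambda\,d\mu_\Omega\le H^{-4d}\binom n{2d}H^{2r}\le1$.

**Step 3. Many parameters nearly reproduce the true whitened point.** Fix $R\in\mathcal R$, a positive multiple of $F(t_0)$. Let $\sigma_0$ consist of the positive square roots of the $D_a(t_0)$, and let $z=\zeta(t_0,x)$ be the corresponding branch. The map $x\mapsto z$ is an affine bijection that carries $\omega_R$ to $\omega_I$ and $\mu_R$ to $\mu_I$. From now on, tangent vectors to $\mathbb G$ are written in the coordinate $z$, so that $\omega_R(v)=|v|_z^2$.

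Under $\mu_I$ we can write $z=G_2G_1^{-1}$ with independent standard complex Gaussian matrices. Each entry of $z$ is then distributed as a ratio of two independent standard complex Gaussian variables. Indeed, the inverse norm of a column of $G_1^{-1}$ is the distance from a row of $G_1$ to the span of the other rows. Hence the event
$$\mathcal G=\{x:\ H^{-1}<|z_{ab}|<H\text{ for all }a,b\}$$
satisfies
$$\mu_R(\mathcal G^c)\le2nH^{-2}\le\frac1{8n}.\tag{14}$$
On $\mathcal G$ we have $1+\|z\|^2\le H^3/2$, so (8) gives
$$|v|_z\ge2H^{-3}|v|.\tag{15}$$

Let $\delta=H^{-14}$. Let $O$ be the open set of pairs $(t,x)\in(\mathcal S\cap\Xi)\times\mathcal G$ for which some value of $\zeta(t,x)$ satisfies $|\zeta-z|<\delta$. This value is unique, because the branches differ by signs and $|z_{ab}|>\delta$. It defines a holomorphic function on $O$, still denoted by $\zeta$.

Let $\beta_x$ be the pullback of the Euclidean form to $O_x$ under $\zeta(\cdot,x)$. We claim that, for almost every $x\in\mathcal G$,
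$$\int_{O_x}\beta_x^r\ge\delta^{2r}.\tag{16}$$

Let $\tilde\Xi_0$ be the component of $\tilde\Xi$ containing $(t_0,\sigma_0)$. It is irreducible and covers $\Xi$, so it contains a point above $t_1$. For almost every $x$, the closure $Y$ of its image under $\zeta(\cdot,x)$ is therefore an irreducible algebraic variety of dimension $r$, and $z\in Y$.

The part of $\tilde\Xi_0$ above $\mathcal S$ has a constructible image. By the choice of $\mathcal S$, this image also has dimension $r$, so it contains a dense Zariski open subset of $Y$. Thus almost every point of $Y$ within distance $\delta$ of $z$ lies in $\zeta(O_x,x)$. The area formula and Lelong's inequality give (16).

**Step 4. Most of these parameters have nearly the right differential.** On $O$ write
$$d\zeta=J\,dt+B\,dz .$$
Let $M$ be the operator on $\mathbb C^n$ that multiplies the entry $(a,b)$ by $z_{ab}/\zeta_{ab}$. Since $|\zeta_{ab}|\ge1/(2H)$, we have $\|M-I\|\le2H\delta$. Let $\Pi$ be the Euclidean projection onto $(\operatorname{ran}J)^\perp$, and put
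$$E=\Pi(B-M).$$
We show that $E$ is usually small outside a subspace of dimension less than $d$.

The functions $w_{ab}=\zeta_{ab}^2-z_{ab}^2$ are single-valued and rational. With $\gamma=(\det L_{11})^2D_1\cdots D_m$, the functions $\gamma$ and $\gamma w_{ab}$ are polynomials of degree at most $3mH\le H^2$ in $t$, and at most $2$ in $x$. Put $\eta=3H\delta$ and
$$u_2=\log\big(\eta^2|\gamma|^2+|\gamma w|^2\big).$$
Since $\log(1+|x|^2)\le\psi_I(x)$, this psh function satisfies the growth condition of Lemma 4.2 with $\kappa=H^2$ and $b=2$.

On $O$ we have $\gamma\ne0$, $|w|\le\eta$ and $dw_{ab}=2\zeta_{ab}(d\zeta-M\,dz)_{ab}$. Hence, as Hermitian forms on $O$,
$$dd^cu_2\ge\frac{\eta^2|dw|^2}{(\eta^2+|w|^2)^2}\ge\frac{|d\zeta-M\,dz|^2}{36H^4\delta^2}\ge\frac{|J\,dt+(B-M)\,dz|^2}{H^7\delta^2}.$$
The form on the right restricts to $\beta_x/(H^7\delta^2)$ on the slices, and its Schur complement is $v\mapsto|Ev|^2/(H^7\delta^2)$.

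Apply Lemma 4.2 to this form, with $q=d$ and with $\omega_R$ as the Kähler form. Since $|v|_z\le|v|$ and $e_d(E^*E)\ge s_d(E)^{2d}$, we obtain
$$\int_{\mathcal G}\Big(\int_{O_x}s_d(E)^{2d}\,\beta_x^r\Big)d\mu_R\le(H^7\delta^2)^{r+d}(2n)^dH^{2r}\le\delta^{2r}H^{-11d}.$$
Thus the integral over $\mathcal G$ of the $\beta_x^r$-measure of $\{t\in O_x:s_d(E)>H^{-5}\}$ is at most $\delta^{2r}/H$. By Markov's inequality, this measure exceeds $\delta^{2r}/2$ on a set of $x$ of probability at most $2/H\le1/(2n)$.

Combine this with (14) and (16). With $\mu_R$-probability at least $1-1/n$, we have $x\in\mathcal G$ and
$$\int_{O_x'}\beta_x^r\ge\tfrac12\delta^{2r},\qquad O'_x:=\{t\in O_x:s_d(E)\le H^{-5}\}.\tag{17}$$

**Step 5. Lower bound for $\Lambda$.** Fix such an $x$ and a point $t\in O_x'$. The inequality $|Ev|\le H^{-5}|v|$ holds on a subspace of codimension less than $d$. Orthogonality to $\operatorname{ran}J$ for the norm $|\cdot|_\zeta$ imposes at most $r\le d$ further conditions. Choose a subspace $W$ of dimension $n-2d$ on which both properties hold.

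For $v\in W$, the definition of $E$ gives
$$Bv\in v+v'+\operatorname{ran}J,\qquad v':=(M-I)v+Ev .$$
By (15), $|v'|\le2H^{-5}|v|\le H^{-2}|v|_z$. Since $\theta=\zeta^*\omega_I$, it follows from (8) that
$$\sqrt{\chi_\theta(v)}=\min_a|Ja+Bv|_\zeta\ge|v|_\zeta-|v'|_\zeta\ge(1-2\delta-H^{-2})|v|_z .$$
Therefore $\chi_\theta\ge(1-H^{-1})\,\omega_R$ on $W$. We have $(1-H^{-1})^n\ge3/4$. Eigenvalue interlacing, used twice, now gives
$$e_{n-2d}(\chi_\theta/\Omega)\ge\det\big(\chi_\theta|_W/\Omega|_W\big)\ge\tfrac34\det\big(\omega_R|_W/\Omega|_W\big)\ge\tfrac34\prod_{i=1}^{n-2d}\lambda_i(\Omega/\omega_R)^{-1}.$$
The right-hand side does not depend on $t$.

Finally, (8) and (15) give $\theta_x\ge H^{-6}\beta_x$ on $O_x$. Restrict the integral (13) to $O'_x$ and use (17):
$$\Lambda(x)\prod_{i=1}^{n-2d}\lambda_i(\Omega/\omega_R)\ge\tfrac38H^{-4d}H^{-6r}\delta^{2r}\ge\tfrac38H^{-38d}\ge H^{-39d}.$$
This proves Proposition 4.1 and completes the proof of Theorem 2.1. ∎

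### 4.2. Proof of Corollary 2.2

Concatenate the rows into one Gaussian row of length $NT$, with covariance $I_N\otimes R_T$. The set $\{I_N\otimes R:R\in\mathcal R_k\}$ is again a $(d_k,\Delta_k)$-algebraic model. Theorem 2.1 with one row gives an $NT\times NT$ matrix $\tilde P$ with risk at most
$$1+45d_k\log(N^2T^2\Delta_k)+\log(1/p_k).$$
Let $\hat P$ be the average of its $N$ diagonal blocks. By convexity and (7),
$$\mathcal L(\hat P,R_T)\le N^{-1}\mathcal L(\tilde P,I_N\otimes R_T),$$
which proves the complex case. For real data, combine each pair of rows $x,x'$ into the circular complex Gaussian row $(x+ix')/\sqrt2$. ∎

### 4.3. Proof of Proposition 2.3

By the entropy estimates for Grassmannians [16], there is an absolute $c_1>0$ with the following property. For every $b\ge2$, there are at least $e^{c_1b^2}$ orthogonal projections of rank $\lfloor b/2\rfloor$ in $\mathbb C^b$ whose pairwise squared Frobenius distances are at least $c_1b$.

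Let $b\le T$ and take $M\ge16$ of these projections. Repeat each one $\lfloor T/b\rfloor$ times along the diagonal and complete by zeros. This gives projections $\Pi_1,\dots,\Pi_M$ in $\mathbb C^T$, of equal rank, with $|\Pi_i-\Pi_j|^2\ge c_1T/2$ for $i\ne j$. Put
$$R_i=I+\varepsilon\Pi_i,\qquad\varepsilon^2=\min\Big(1,\frac{\log M}{4NT}\Big).$$
The Kullback–Leibler divergence between the laws of $X$ under $R_i$ and $R_j$ is
$$N\big(\operatorname{tr}R_j^{-1}R_i-T\big)\le NT\varepsilon^2\le\tfrac14\log M .$$
By Fano's inequality, every rule for identifying $i$ has average error probability at least $1/2$.

Suppose that some $P\ne0$ satisfies $\mathcal L(P,R_i)\le s$ and $\mathcal L(P,R_j)\le s$, with $i\ne j$. By polar decomposition and $\|R_i^{-1/2}\|\le1$, there are $a_i\ge0$ and a unitary $U_i$ with $|a_iP^{1/2}-U_iR_i^{-1/2}|\le\sqrt s$. The Araki–Yamagami inequality [1],
$$|(A^*A)^{1/2}-(B^*B)^{1/2}|\le\sqrt2\,|A-B|,$$
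gives $|a_iP^{1/2}-R_i^{-1/2}|\le\sqrt{2s}$. The same holds for $j$.

The matrices $R_i^{-1/2}$ and $R_j^{-1/2}$ have equal Frobenius norms and lie within $\sqrt{2s}$ of one ray. Their distance is therefore at most $4\sqrt{2s}$. It is also at least $\frac\varepsilon4|\Pi_i-\Pi_j|$, so $s\gtrsim\varepsilon^2T$. The same conclusion holds for $P=0$, since $\mathcal L(0,R)=T$. It follows that every estimator has maximal risk $\gtrsim\min(T,\log M/N)$.

For (a), take $b=\lfloor\sqrt d\rfloor$ and all the projections. The matrices $R_i$ then lie in an affine space of real dimension $b^2\le d$.

For (b), take $b=T$ and $M=h^d$. Lagrange interpolation on $\{1,\dots,h\}^d$ realizes the $R_i$ as values of a polynomial of degree at most $dh$. ∎

### 4.4. Proof of Proposition 2.4

The model is $(2N+4,2)$-algebraic, so the upper bound follows from Corollary 2.2.

Write $R_v=I-(1-\varepsilon)vv^*$, and give $v$ the uniform prior. The posterior density is proportional to $\exp(-(\varepsilon^{-1}-1)|Xv|^2)$. It is invariant under the unitary group of the two-dimensional kernel $K$ of $X$ restricted to $\mathbb C^{N+2}$.

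The smallest nonzero singular value of this restriction is at least that of the further restriction to $v^\perp$, which is a standard $N\times(N+1)$ Gaussian matrix. Since $|Xv|^2=O_{\mathbb P}(\varepsilon)$, the distance from $v$ to $K$ tends to zero in probability.

Let $\hat v$ be any unit vector that is conditionally independent of $v$ given $X$, and let $v_K$ be the projection of $v$ onto $K$. By the invariance of the posterior, $|\langle v_K,\hat v\rangle|^2$ is stochastically dominated by a uniform variable on $[0,1]$. Hence
$$\varepsilon^{-1}\big(1-|\langle v,\hat v\rangle|^2\big)\to\infty\quad\text{in probability}.$$
Consider
$$\Sigma=R_v^{1/2}R_{\hat v}^{-1}R_v^{1/2}=R_v+(\varepsilon^{-1}-1)R_v^{1/2}\hat v\hat v^*R_v^{1/2}.$$
Its largest eigenvalue tends to infinity in probability, and the others are at most $1$. Consequently
$$\mathcal L(R_{\hat v}^{-1},R_v)=T-\frac{(\operatorname{tr}\Sigma^{1/2})^2}{\operatorname{tr}\Sigma}\to T-1$$
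in probability, which proves (a).

For (b), let $\hat v$ be an independent draw from the posterior. Then
$$\operatorname{cond}(\Sigma)\le\operatorname{cond}(R_v^{1/2}\hat P_\varepsilon R_v^{1/2})\,\operatorname{cond}(R_{\hat v}^{1/2}\hat P_\varepsilon R_{\hat v}^{1/2}).$$
The left-hand side tends to infinity in probability, and the two factors on the right have the same law. Each of them therefore exceeds $M$ with probability at least $1/2-o(1)$. ∎
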